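# When spectral proximal steps are stable, with application to mixed-norm regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as TRIP and SpaRSA minimize a regularized loss by proximal steps whose Barzilai–Borwein scalar is computed from the loss alone. We ask which regularizers can be left out in this way without destabilizing the solution. For strongly convex quadratic losses and semialgebraic norms, they are exactly the polyhedral ones, under either spectral formula. Thus $\ell_1$ and $\ell_{1,\infty}$ problems are stable for almost all data. For $\ell_{1,2}$ there is an open set of data on which iterates escape from arbitrarily near the minimizer. For smooth regularizers in dimension at least three, the long formula is stable for every loss if and only if the regularizer's Hessian is a multiple of the identity. Finally, we give a two-variable group lasso on which TRIP, safeguard included, converges to a cycle of period eight.

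## 1. Introduction

We study the problem

$$\min_{w\in\mathbb R^n}\ \Phi(w)=L(w)+R(w),\qquad L(w)=\tfrac12\langle w,Hw\rangle-\langle q,w\rangle, \tag{1.1}$$

where $H$ is symmetric positive definite and $R:\mathbb R^n\to\mathbb R$ is convex. We call $(H,q)$ the *data* and denote the minimizer by $w^*$.

The TRIP method of Kim, Sra and Dhillon [7] replaces $H$ by a scalar, fitted to the last step by one of the two formulae of [1]. The regularizer is handled by its proximity operator and takes no part in the fit. A safeguard intervenes if the objective stops improving.

One would expect the safeguard to be unnecessary near $w^*$. There the sparsity pattern typically settles, what remains is smooth and strongly convex, and Barzilai–Borwein steps converge locally on such problems. A detail in [7] suggests a closer look. The authors had to enable the safeguard of the related method SpaRSA [13] to obtain convergence on an $\ell_{1,2}$ problem [7, Figure 4], and they report no such need on their $\ell_{1,\infty}$ problems. Do the two mixed norms differ structurally? More generally, *for which regularizers is the solution stable under the unsafeguarded iteration?*

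In summary, we prove that:

(i) A semialgebraic norm gives stability for almost all data if and only if it is *polyhedral* (Theorem 3.9).

(ii) For $n\ge3$ and the long formula, a smooth regularizer gives stability for all losses if and only if its curvature is *isotropic* (Theorem 3.8).

(iii) The resulting oscillation can *go undetected* by TRIP's safeguard, contrary to the convergence theorem of [7] (Theorem 4.1).

## 2. Related Work & Background

For $R=0$, Raydan [11] proved global convergence, and Dai and Liao [5] proved an R-linear rate. Local versions for smooth objectives appear in [4, 5]. The sharpest is due to Yang and Yuan [14], who determine the optimal local rate of both formulae. In these results the scalar is fitted to the whole objective.

Composite methods usually fit it to the loss [6, 7, 13], and their analyses rely on a line search or on damping [10, 13]. Liang, Fadili and Peyré [9] prove identification and local linear convergence for a large class of regularizers, including both mixed norms, with step-sizes restricted by the Lipschitz constant. Our positive result combines their identification and linearization ideas with the arguments of [5, 11]. Our main contribution is the converse.

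Failures of unsafeguarded spectral steps are known. Dai and Fletcher [3] found a cycle for a box-constrained quadratic, and Burdakov, Dai and Huang [2] found one for a smooth strongly convex function. These examples start away from the solution. To our knowledge, instability of a minimizer at which $\Phi$ is smooth and strongly convex has not been shown before.

We obtain it from attracting periodic orbits of the normalized iteration. Li, Jiang and Hong [8] used such an orbit, found with computer assistance, to rule out superlinear convergence when $R=0$. The error shrinks along their orbit and grows along ours.

### 2.1. The null iteration

From $w_0$ and $\alpha_0>0$, the *null phase* of TRIP computes

$$w_{k+1}=\operatorname{Prox}_{R/\alpha_k}\bigl(w_k-\alpha_k^{-1}\nabla L(w_k)\bigr),\qquad s_k=w_{k+1}-w_k, \tag{2.1}$$

using throughout one of the rules

$$\alpha_{k+1}=\frac{\langle s_k,Hs_k\rangle}{\|s_k\|^2}\ \ \text{(long)},\qquad \alpha_{k+1}=\frac{\|Hs_k\|^2}{\langle s_k,Hs_k\rangle}\ \ \text{(short)}. \tag{2.2}$$

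If $s_k=0$, then $w_k=w^*$ and the sequence stays there. Both values in (2.2) lie in the spectral interval $[\lambda_{\min}(H),\lambda_{\max}(H)]$, and the second is at least the first. TRIP clips them to a preset interval, which we assume contains the spectral interval.

TRIP also stores a reference iterate. Whenever a step produces a smaller objective than the reference, the reference moves up to that step. The *monotonic phase* is entered only when the reference is $\bar r$ iterations old.

**Definition 2.1 (Stability).** The minimizer is *stable* if, for each compact $I\subset(0,\infty)$, there are $r,C>0$ and $\beta<1$ such that
$$\|w_k-w^*\|\le C\beta^k\|w_0-w^*\|$$
whenever $\|w_0-w^*\|\le r$ and $\alpha_0\in I$.

It is *unstable* if there are $r>0$, a nonempty open cone $\mathcal C$, and a nonempty open subinterval $J$ of the spectral interval, such that every run with $w_0\in w^*+\mathcal C$ and $\alpha_0\in J$ has $\|w_k-w^*\|>r$ for some $k$.

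The two properties exclude each other. Below, a scalar added to a matrix stands for that multiple of the identity.

## 3. Stability of the Null Iteration

We first reduce (2.1) to a linear model. We then show that the model converges when the regularizer's curvature is isotropic, and construct growing orbits when it is not.

### 3.1. The local model

Suppose $R=P+S$, where $P$ is a maximum of finitely many affine functions, and $S$ is convex and $C^2$ near $w^*$. Call $w^*$ *nondegenerate* if $\xi^*=-\nabla L(w^*)-\nabla S(w^*)$ lies in the relative interior of $\partial P(w^*)$.

Let $T=(\partial P(w^*)-\xi^*)^\perp$, and let $H_T$ and $G$ be the compressions of $H$ and $\nabla^2S(w^*)$ to $T$. If $P=0$, nondegeneracy is automatic and $T=\mathbb R^n$.

**Lemma 3.1.** *Let $w^*$ be nondegenerate, and let a step with scalar $\alpha$ take $w^*+e$ to $w^*+e'$. Uniformly for $\alpha$ in a compact subset of $(0,\infty)$, we have $\|e'\|\le C\|e\|$, and $e'\in T$ for small $e$. If $e\in T$, then*

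$$e'=(\alpha+G)^{-1}(\alpha-H_T)e+o(\|e\|). \tag{3.1}$$

*Proof.* The bound holds because proximity operators are nonexpansive and the step fixes $w^*$. The optimality condition for the step is
$$\xi':=-\alpha(e'-e)-\nabla L(w^*+e)-\nabla S(w^*+e')\in\partial P(w^*+e').$$
For small $e'$, the set on the right consists of the maximizers of $\langle\cdot,e'\rangle$ over $\partial P(w^*)$. Since $\xi'$ is close to $\xi^*$, it is a relative interior point of $\partial P(w^*)$. Hence $\langle\cdot,e'\rangle$ is constant on $\partial P(w^*)$, that is, $e'\in T$. Projecting $\xi'-\xi^*\in T^\perp$ onto $T$ gives (3.1). □

The *linear model* is (3.1) without its remainder, together with (2.2).

### 3.2. Isotropic curvature

**Proposition 3.2.** *Let $w^*$ be nondegenerate and $G=\gamma\,\mathrm{Id}$ on $T$. Under either rule, every orbit of the linear model tends to zero, and $w^*$ is stable.*

*Proof.* We use Raydan's induction [11]. Consider an orbit that never reaches zero. Let $h_1\le h_2\le\cdots$ be the eigenvalues of $H_T$, and put $\kappa=\lambda_{\max}(H)/h_1$. The vector $u_k=(H_T+\gamma)e_k$ is parallel to $s_k$. In an eigenbasis its coordinates satisfy
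$$|u_{k+1,i}|\le|1-h_i/\alpha_k|\,|u_{k,i}|\le\kappa|u_{k,i}|\qquad(k\ge1).$$

Fix $i$ and let $\sigma_k^2=\sum_{j<i}u_{k,j}^2$. If $u_{k,i}^2\ge2\sigma_k^2$, then either rule gives $\alpha_{k+1}\ge\frac23h_i$. In that case $|1-h_i/\alpha_{k+1}|\le\beta_0:=\max\{\frac12,1-\frac1\kappa\}$. So in all cases
$$|u_{k+2,i}|\le\max\bigl\{\beta_0|u_{k+1,i}|,\ \sqrt2\,\kappa^2\sigma_k\bigr\}.$$
Induction on $i$ gives $u_k\to0$.

For the true iteration, enlarge $I$ to contain the spectral interval. We claim there are $N$ and $r$ such that every run with $e_0\in T$, $\|e_0\|\le r$ and $\alpha_0\in I$ halves its error within $N$ steps.

Otherwise there are runs with $e_0\to0$ that fail to do so for longer and longer times. Divide each by $\|e_0\|$ and pass to a diagonal subsequence. By Lemma 3.1 the limit obeys the linear recursion, and $\|e_k\|\ge\frac12$ for all $k$. Its steps are therefore nonzero, so (2.2) also passes to the limit. This contradicts the first part.

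One step puts a small error in $T$, and the error grows by at most a fixed factor between halvings. Applying the claim repeatedly proves stability. □

### 3.3. Expanding cycles

In this subsection and the next, $T=\mathbb R^n$. The linear model is homogeneous, so it acts on *states* $([e],\alpha)$, where $[e]$ is the line through $e$.

**Definition 3.3 (Expanding cycle).** An *expanding cycle* of $(H,G)$ is an orbit of the linear model with $e_N=\rho e_0\ne0$, $\alpha_N=\alpha_0$ and $|\rho|>1$, such that the Jacobian of the $N$-step map on states at $([e_0],\alpha_0)$ has spectral radius less than one.

**Lemma 3.4.**

*(1) Let $R$ be $C^2$ near a point $w^*$, with Hessian $G$ there, and let $(H,G)$ have an expanding cycle. Then the minimizer is unstable for all data near $(H,\,Hw^*+\nabla R(w^*))$. If $R$ is quadratic, an open set of runs diverges geometrically.*

*(2) Let $V$ be a $G$-invariant subspace on which $(H_V,G|_V)$ has an expanding cycle. If $\eta>0$ and $\prod_{k<N}|1-\eta/\alpha_k|<|\rho|$, then this is also an expanding cycle of $(H_V\oplus\eta\,\mathrm{Id},\,G)$.*

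*Proof: 3.4(1).* Choose a compact neighborhood $U$ of the periodic state that the $N$-step map sends into its interior, and on which $\|e_N\|>\rho'\|e_0\|$ for some $\rho'>1$. Both properties survive small changes of $H$ and $G$. They therefore survive small changes of the data, since the minimizer depends continuously on the data.

On $U$, all intermediate errors and steps of the linear model are comparable to $\|e_0\|$. By Lemma 3.1, the true iteration has the same two properties when $\|e_0\|$ is at most some $r$. A run starting in $U$ thus returns to $U$ every $N$ steps, with its error multiplied by more than $\rho'$, until the error exceeds $r$. For quadratic $R$ the model is exact, so the growth continues forever.

Finally, $H$ is not scalar, since otherwise $e_2=0$. Hence $U$ contains an open set of states whose scalars lie in the spectral interval.

*Proof: 3.4(2).* Reflection in $V$ commutes with the iteration, so the Jacobian splits into its part along $V$ and a transverse part. The transverse eigenvalues are $\rho^{-1}\prod_k(\alpha_k-\eta)/(\alpha_k+\gamma)$, where $\gamma\ge0$ ranges over the eigenvalues of $G$ on $V^\perp$. They have modulus less than one. □

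### 3.4. Constructing the cycles

Our losses have one large eigenvalue, of order $1/\delta$. We write $O(\delta^j)$ for $\delta^j$ times a function that is smooth in all variables up to and including $\delta=0$. Such estimates may be differentiated.

We use the following consequence of the implicit function theorem, which we call *persistence*. If a smooth family of maps has, at parameter zero, a fixed point with nilpotent Jacobian, then for small parameters it has a nearby fixed point whose Jacobian has spectral radius less than one.

Write $g_k=\nabla\Phi(w_k)$. Wherever the derivatives exist, the optimality condition for (2.1) gives

$$g_{k+1}=(H-\alpha_k)s_k,\qquad \alpha_ks_k+g_k+\nabla R(w_{k+1})-\nabla R(w_k)=0. \tag{3.2}$$

The long rule is also *shift invariant*. Moving $\frac\mu2\|w\|^2$ and any linear term from $L$ to $R$, and lowering every $\alpha_k$ by $\mu$, preserves both the optimality condition and (2.2).

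The next lemma shows that three steps remove the stiff coordinate and leave the others almost unchanged. Write $w=(x,y)$ with $y\in\mathbb R$, and let
$$L=\tfrac12\langle x,Ax\rangle+\frac{y^2}{2\delta},\quad A\succeq0,\qquad d(x)=Ax+\nabla_xR(x,0).$$
Call $(x,y,a)$ *admissible* if $y\ne0$, $0<a<1$, $R$ is smooth near $(x,0)$ and $(x,(1-1/a)y)$, and $d(x)\ne0$.

**Lemma 3.5.** *Start the long rule at $w_0=(x,y)$ and $\alpha_0=a/\delta$, with $(x,y,a)$ admissible. Then $\delta\alpha_1$ and $\delta\alpha_2$ equal $1+O(\delta^2)$, and*
$$w_1=(x,(1-1/a)y)+O(\delta),\qquad w_2,\,w_3=(x,0)+O(\delta),$$
$$g_3=(d,0)+O(\delta),\qquad \alpha_3=\frac{\langle d,Ad\rangle}{\|d\|^2}+O(\delta).$$

*Proof.* A step from $(x,y)$ with scalar $a/\delta$ solves
$$as+(\delta Ax,\,y)+\delta\nabla R(w+s)=0.$$
By the implicit function theorem, $s=(0,-y/a)+O(\delta)$. The next scalar satisfies
$$\delta\alpha'=\frac{s_y^2+\delta\langle s_x,As_x\rangle}{s_y^2+\|s_x\|^2}. \tag{3.3}$$
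Applying these two facts twice gives the claims about $w_1,w_2,\alpha_1,\alpha_2$. A third application of the first gives $s_2=O(\delta)$.

By (3.2), the last entry of $g_2$ is $(1/\delta-\alpha_1)s_{1,y}=O(\delta)$. Thus $g_2=(d,0)+O(\delta)$, and the second identity in (3.2) yields
$$s_2=-\delta(d,0)+O(\delta^2).$$
Substitution in (3.2) and (3.3) gives $g_3$ and $\alpha_3$. □

On a plane spanned by eigenvectors of $G$ with eigenvalues $\lambda_+>\lambda_-\ge0$, we use axes at $45^\circ$ to those eigenvectors. On this plane,

$$G=\begin{pmatrix}c&b\\b&c\end{pmatrix},\quad c=\frac{\lambda_++\lambda_-}2,\quad b=\frac{\lambda_+-\lambda_-}2,\qquad D(\alpha):=(\alpha+c)^2-b^2. \tag{3.4}$$

Note that $b^2>D(0)$ exactly when $\lambda_+>(3+2\sqrt2)\lambda_-$.

**Proposition 3.6.** *Let $G\succeq0$ satisfy $\lambda_{\max}(G)>(3+2\sqrt2)\lambda_{\min}(G)$. For each rule there is an $H\succ0$ such that $(H,G)$ has an expanding cycle.*

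*Proof: long rule.* Work in the plane (3.4) of the extreme eigenvalues. Fix $\mu>0$ with $b^2>D(\mu)$, and take $H=\operatorname{diag}(\mu,\mu+1/\delta)$. After shifting by $\mu$, Lemma 3.5 applies with $A=0$ and regularizer Hessian $G+\mu$.

Starting from $e_0=(1,y)$, it gives $d=c+\mu$ and $\alpha_3=O(\delta)$. Hence
$$s_3=-\frac{c+\mu}{D(\mu)}\,(c+\mu,\,-b)+O(\delta),\qquad e_4=-\frac{b^2}{D(\mu)}\Bigl(1,\,-\frac{c+\mu}b\Bigr)+O(\delta).$$
By (3.3), the four-step map on states is
$$(y,a)\mapsto\Bigl(-\frac{c+\mu}{b},\ \frac{b^2}{b^2+(c+\mu)^2}\Bigr)+O(\delta).$$
Its limit is constant, with an admissible value. Persistence gives a cycle with $\rho=-b^2/D(\mu)+O(\delta)<-1$.

For $\eta=\mu+1/\delta$ and the unshifted scalars, the four factors in Lemma 3.4(2) have orders at most $1,\delta^2,\delta^2,\delta^{-1}$. So the cycle extends to $\mathbb R^n$.

*Proof: short rule.* In the same plane take $H=\operatorname{diag}(\varepsilon,K)$, where
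$$K=1/\delta,\qquad \varepsilon=\delta t(1+\nu\delta),\qquad t=b^4/c^2,\qquad \nu=-2c-2t/c.$$
Since $s=-(\alpha+G)^{-1}(H+G)e$, we may describe states by $([s],\alpha)$. By (3.2),
$$(\alpha_{k+1}+G)s_{k+1}=(\alpha_k-H)s_k.$$
A step of slope $z$ produces the scalar
$$\varepsilon+\frac{K(K-\varepsilon)z^2}{\varepsilon+Kz^2}=K-\frac{\varepsilon(K-\varepsilon)}{\varepsilon+Kz^2}.$$

Use the coordinates $s_0=(1,\delta^2u)$ and $\alpha_0=K-\delta v$. The first step gives
$$\alpha_1=\delta(t+u^2/t)+O(\delta^2),\qquad s_1=\frac K{D(\alpha_1)}\bigl[(c+\alpha_1,\,-b)+O(\delta^2)\bigr].$$
The second gives $K-\alpha_2=\varepsilon(c+\alpha_1)^2/b^2+O(\delta^3)$ and
$$s_2=\frac{K^2b}{D(\alpha_1)D(\alpha_2)}\Bigl(-b+\frac{\delta cu^2}{tb}+O(\delta^2),\ \ K+c+O(\delta)\Bigr).$$
It follows that $\alpha_3=K+O(\delta^3)$ and
$$(\alpha_2-H)s_2=-\frac{Kb^2}{D(\alpha_1)}\,(1+O(\delta))\,(1,z),$$
where
$$z=\delta b(1+\delta\chi)+O(\delta^3),\qquad \chi=\nu+c+\frac{2(t+u^2/t)}c+\frac{cu^2}{tb^2}.$$
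Thus $s_3$ has first entry $-b^2(1+O(\delta))/D(\alpha_1)$ and slope
$$\frac{(\alpha_3+c)z-b}{\alpha_3+c-bz}=\delta^2b(\chi+c)+O(\delta^3).$$

Our choice of $\nu$ makes $b(\chi+c)=Cu^2$ for a constant $C$. The three-step map is therefore $(u,v)\mapsto(Cu^2,0)+O(\delta)$, and its fixed point at the origin persists. Since $0<D(\alpha_1)\to D(0)<b^2$, we have $\rho<-1$ for small $\delta$.

For $\eta=K$, the factors in Lemma 3.4(2) have orders at most $\delta^2,\delta^{-2},\delta^2$. So this cycle also extends. □

With a third dimension, any anisotropy suffices for the long rule.

**Proposition 3.7.** *Let $n\ge3$, and let $G\succeq0$ not be a multiple of the identity. Then $(H,G)$ has an expanding cycle under the long rule for some $H\succ0$.*

*Proof.* Restrict to a three-dimensional invariant subspace on which $G$ is the direct sum of a scalar $\gamma\ge0$ and the block (3.4). Take
$$H=A\oplus(1/\delta),\qquad A=\begin{pmatrix}m&h\\h&1\end{pmatrix}.$$
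We tune $A$ so that one step points almost along the first axis, which $G$ does not couple to the stiff axis. Two consecutive scalars then stay bounded, and the second of the two steps amplifies the error.

*Choice of $A$.* Put $B=1+c$ and
$$\psi(\alpha)=B-\frac{h^2}{\alpha+\gamma}-\frac{B^2(\alpha+c)}{D(\alpha)}.$$
Since $2(\alpha+c)/D(\alpha)=(\alpha+\lambda_+)^{-1}+(\alpha+\lambda_-)^{-1}$, we have $\psi'>0$ on $(0,\infty)$. Also $\psi(\infty)=B>0$, while $\psi(1)<0$ even for $h=0$. So $\psi$ has a unique positive zero $\bar\alpha$, and $\bar\alpha-1$ has a positive lower bound independent of $h$.

Define $\bar m$ by
$$\frac{\bar mh^2+2h^2B+B^2}{h^2+B^2}=\bar\alpha. \tag{3.5}$$
Then $\bar m\to\infty$ as $h\to0$. Fix $h>0$ with $\bar m>h^2$, so that $A\succ0$ for $m$ near $\bar m$.

*The first eight steps.* Start from $e_0=(\omega,1,y)$ and $\alpha_0=a/\delta$, with $y\ne0$ and $0<a<1$. At $\omega=\delta=0$, Lemma 3.5 gives $d=(h,B)$, and $\alpha_3$ is the left side of (3.5) with $m$ in place of $\bar m$. The fourth step leads to
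$$e_4=\Bigl(-\frac h{\alpha_3+\gamma},\ \ 1-\frac{B(\alpha_3+c)}{D(\alpha_3)},\ \ \frac{bB}{D(\alpha_3)}\Bigr).$$
The first and last entries of both $s_3$ and $e_4$ are nonzero, so the new state is admissible. Its vector $d'=(d'_1,d'_2)\ne0$ has $d'_2=he_{4,1}+Be_{4,2}=\psi(\alpha_3)$.

A second use of Lemma 3.5 shows that $e_7$, $\alpha_7$ and
$$s_7=-(\alpha_7+G)^{-1}(d',0)+O(\delta)$$
are smooth in $(\omega,y,a,m,\delta)$. At $\delta=0$ they depend only on $(\omega,m)$.

At the base point $(\omega,m,\delta)=(0,\bar m,0)$ we have $d_2'=0$. There $\alpha_7=\bar m$ and $s_7=(\Gamma,0,0)$ with $\Gamma\ne0$. Let $E$ be the first entry of $e_8$ at this point.

Put $z=s_{7,3}/s_{7,1}$. At $\delta=0$,
$$z=-\frac{b(\alpha_7+\gamma)}{D(\alpha_7)}\,\frac{d_2'}{d_1'}.$$
Let $c_1=\partial_\omega z$ and $c_2=\partial_mz$ at the base point. Then $c_2\ne0$, because $\psi'>0$ and $\partial_m\alpha_3>0$.

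*The ninth step.* Substitute $\delta=\tau^2$, $\omega=\tau\Omega$ and $m=\bar m+\tau\nu$, where $\nu$ is to be chosen. Then $z=\tau\sigma+O(\tau^2)$ with $\sigma=c_1\Omega+c_2\nu$. We work where $\sigma>0$. By (2.2) and (3.2),
$$\alpha_8=\bar m+\sigma^2+O(\tau),\qquad g_8=\bigl(O(\tau),\ O(1),\ \Gamma\sigma/\tau+O(1)\bigr).$$
Hence $e_9=e_8-(\alpha_8+G)^{-1}g_8=\rho\,(\tau\Omega',1,y')$ and $\alpha_9=a'/\delta$, where, up to errors $O(\tau)$,
$$\tau\rho=\frac{\Gamma b\sigma}{D(\bar m+\sigma^2)},\qquad \Omega'=\frac E{\Gamma b}\,\frac{D(\bar m+\sigma^2)}\sigma,$$
$$y'=-\frac{\bar m+\sigma^2+c}b,\qquad a'=\frac{y'^2}{1+y'^2}.$$

The function $D(\bar m+\sigma^2)/\sigma$ tends to infinity at both ends of $(0,\infty)$, so it has a critical point $\bar\sigma$. Let $(\bar\Omega,\bar y,\bar a)$ be the limiting value of $(\Omega',y',a')$ at $\bar\sigma$. Choose $\nu$ so that $c_1\bar\Omega+c_2\nu=\bar\sigma$.

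Then $(\bar\Omega,\bar y,\bar a)$ is a fixed point of the limiting nine-step map, with $\bar y\neq0$ and $0<\bar a<1$. That map depends only on $\Omega$, and $\partial\Omega'/\partial\Omega=0$ at the fixed point. Its Jacobian is therefore nilpotent. Persistence gives an expanding cycle, with $|\rho|\to\infty$ as $\tau\to0$.

All its scalars are bounded away from zero, so Lemma 3.4(2) applies with $\eta=1$. □

### 3.5. The classification

We can now answer the question of §1, first for smooth regularizers and then for norms.

**Theorem 3.8 (Smooth regularizers).** *Let $R$ be convex and $C^2$ near a point $w^*$, and let $G=\nabla^2R(w^*)$.*

*(1) If $G$ is a multiple of the identity, then $w^*$ is stable under both rules, for all data of which it is the minimizer.*

*(2) If it is not, and $n\ge3$, then the minimizer is unstable under the long rule on an open set of data. This set includes data with minimizer $w^*$.*

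*(3) If $\lambda_{\max}(G)>(3+2\sqrt2)\lambda_{\min}(G)$, the conclusion of (2) holds for each rule and every $n\ge2$.*

*In particular, for $R=\frac12\langle w,Gw\rangle$ and $n\ge3$, the long rule converges for all data and all starts if and only if $G$ is a multiple of the identity.*

*Proof.* Part (1) is Proposition 3.2 with $P=0$. Parts (2) and (3) follow from Lemma 3.4(1) and Propositions 3.7 and 3.6. For quadratic $R$ the linear model is exact, so the same results give the last claim. □

**Theorem 3.9 (Norms).** *Let $R$ be a semialgebraic norm on $\mathbb R^n$, and fix either rule. If $R$ is polyhedral, the minimizer is stable for every $H$ and almost every $q$. Otherwise it is unstable on a nonempty open set of data.*

*Proof.* Let $R$ be polyhedral. By Proposition 3.2 with $S=0$, it suffices to show that degenerate $q$ form a null set. The set $Q=\partial R(w^*)$ is one of the finitely many faces of the dual unit ball. The point $w^*$ lies in the subspace $T$ orthogonal to $Q-Q$, which has dimension $n-\dim Q$. A degenerate $q$ lies in the sum of $HT$ and the relative boundary of $Q$. This sum has dimension at most $n-1$.

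Now let $R$ be non-polyhedral. By cell decomposition [12, 4.2], a semialgebraic function is $C^2$ on each of finitely many connected open sets whose union is dense. Suppose the Hessian of $R$ vanished on all of them. Then $R$ would be affine on each, and by convexity and continuity it would be the maximum of these affine functions, a contradiction.

So $R$ is $C^2$ near some $w^*$ with Hessian $G\ne0$. Here $w^*\ne0$, since a norm is not differentiable at zero. Homogeneity gives $Gw^*=0$, so $\lambda_{\min}(G)=0$ and Theorem 3.8(3) applies. □

## 4. Application to Mixed-Norm Regression

### 4.1. Which problems are stable

With a strongly convex quadratic loss, the regularizers named in [7] divide as follows under either rule. We assume that some group has at least two variables.

| Regularizer | Minimizer |
|---|---|
| Lasso, multi-task lasso ($\ell_{1,\infty}$) | stable for almost all data |
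| Elastic net | stable whenever nondegenerate |
| Group lasso ($\ell_{1,2}$), sparse group lasso | unstable on an open set of data |

Every $\ell_{1,p}$ norm with $1<p<\infty$ belongs in the last row, because its Hessian is nonzero and singular at any point with no zero entries.

### 4.2. A group lasso on which TRIP cycles

An orbit that leaves the minimizer might later return and converge. We show that it need not, even with TRIP's safeguard. Write $w=(x,5+y)$, and consider the problem with three observations and one group,

$$\Phi(w)=\tfrac12(x-156)^2+\tfrac12(5+y)^2+\frac{y^2}{2\delta}+156\,\|w\|_2. \tag{4.1}$$

Here $H=\operatorname{diag}(1,1+1/\delta)$. Define
$$\zeta(x)=5+\frac{780}{\sqrt{x^2+25}},\qquad \varphi(x)=156\Bigl(1-\frac{156}{\sqrt{156^2+\zeta(x)^2}}\Bigr).$$
The function $\varphi$ is even and analytic, has $\varphi'<0$ on $(0,\infty)$, and takes values in a compact subset of $(0,48)$. Its only fixed point is $12$, where
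$$\varphi'(12)=-720^2/13^5<-1.$$
By analyticity and boundedness, the set $Z$ of fixed points of $\varphi^2=\varphi\circ\varphi$ is finite.

**Theorem 4.1 (Cycling).** *Apply the long rule to (4.1) from $w_0=(x,5+y)$ and $\alpha_0=1+a/\delta$. Assume $0<a<1$, $y\ne0$ and $|x|\notin Z$, with $y<0$ if $x=0$. Then for all sufficiently small $\delta$:*

*(1) The iterates converge to an orbit of period eight that does not contain the minimizer.*

*(2) If $x=0$ or $|x|\ge48$, TRIP with any $\bar r\ge16$ generates these same iterates and never enters its monotonic phase.*

*Proof: 4.1(1).* Shift everything except $y^2/(2\delta)$ into the regularizer, and call the result $F$. Let $f$ be the restriction of $F$ to $y=0$. It is strongly convex, with $f'(12)=0$. The start is therefore admissible for Lemma 3.5 with $A=0$.

Since $\partial_yF=\zeta(x)$ on $y=0$, the lemma and (3.2) show that the fourth step solves $\nabla F(w_4)=(0,\zeta(x))$ in the limit $\delta=0$. The implicit function theorem gives
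$$w_4=\frac{\varphi(x)}{156}\,\bigl(156,\ \zeta(x)\bigr)+O(\delta).$$
So the four-step map on $\theta=(x,y,a)$ has the form
$$\mathcal T_\delta(\theta)=(\varphi(x),\,y'(x),\,a'(x))+O(\delta).$$

For $|x|\ne12$ the limiting image is admissible. Indeed, $\varphi(x)$ is positive and differs from $12$. If $y'=0$, then $\zeta(\varphi(x))=\zeta(x)$, which forces $\varphi(x)=|x|$ and hence $|x|=12$. Both entries of the limiting step $(\varphi(x)-x,\,y')$ are thus nonzero, so $0<a'<1$. Being even and continuous, $y'$ has constant sign on $|x|<12$ and on $|x|>12$.

For small $\eta>0$, the function $\varphi$ maps each of the intervals $[\eta,12-\eta]$ and $[12+\eta,1/\eta]$ into the interior of the other. Over these intervals we can therefore choose two compact boxes of admissible states, each mapped by $\mathcal T_0$ into the interior of the other. We choose them so that one contains $\mathcal T_0(\theta_0)$ in its interior. For small $\delta$, the states $\theta_j=\mathcal T_\delta^j(\theta_0)$ with $j\ge1$ alternate between the boxes.

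Let $x_j$ be the first entry of $\theta_j$, and put $\Delta_j=\theta_{j+2}-\theta_j$ and $\ell_j=x_{j+2}-x_j$. There are constants $C,c_0>0$ such that, on each box:

- $\mathcal T_0$ is a $C$-Lipschitz function of $x$ alone;
- $\mathcal T_\delta-\mathcal T_0$ is $C\delta$-Lipschitz;
- $\varphi'\le-2c_0$.

Since $|x|\notin Z$, the limit of $\ell_1$ as $\delta\to0$ is nonzero. So there is an $M\ge2C/c_0$, independent of small $\delta$, such that

$$0<\|\Delta_j\|\le M|\ell_j| \tag{4.2}$$

holds for $j=1$. If (4.2) holds for $j$ and $C\delta M\le\min\{c_0,C\}$, then
$$\ell_{j+1}/\ell_j\le-c_0,\qquad \|\Delta_{j+1}\|\le2C|\ell_j|\le M|\ell_{j+1}|.$$
Thus (4.2) holds for all $j\ge1$, and the $\ell_j$ alternate in sign.

The even and odd subsequences of $(x_j)_{j\ge1}$ are consequently monotone and bounded, so $\sum_j\|\Delta_j\|<\infty$. Hence $\theta_j$ converges to a two-cycle of $\mathcal T_\delta$ with one point in each box. This is an orbit of period eight. It cannot contain the minimizer, which every step fixes.

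*Proof: 4.1(2).* For these starts, $\varphi^2(x)$ lies strictly between $|x|$ and $12$. So $\ell_1$ points from $x_1$ toward $12$. By alternation, every $\ell_j$ points from $x_j$ toward $12$.

As functions of $\theta_j$, both $\Phi(w_{4j+2})$ and $\Phi(w_{4j+3})$ equal $f(x_j)+O(\delta)$. On the boxes, $|f'|$ is bounded away from zero. By (4.2), both values therefore decrease strictly when $j\ge1$ is replaced by $j+2$. The remaining values, $\Phi(w_{4j})$ and $\Phi(w_{4j+1})$, are at least a positive constant times $1/\delta$.

It follows that the minimum of $\Phi$ over the block $w_{8i-4},\dots,w_{8i+3}$ decreases strictly with $i\ge1$. The first block also improves on $w_0,\dots,w_3$, since $f(\varphi^2(x))<f(|x|)\le f(x)$.

Every block thus contains an iterate strictly better than all earlier ones. That iterate beats the reference, whichever earlier iterate the reference is. So the reference moves at least once in every fifteen steps, and the monotonic phase is never entered. □

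Part (1) covers almost every starting point, with a threshold on $\delta$ that depends on the start. Part (2) includes the usual start $w_0=0$. For example, TRIP's initialization with $w_{-1}=(-1,-1)$ gives $a=\frac12$.

The reference iterates in part (2) have limit points, and none is optimal. Hence Theorems 3.4 and 3.5 of [7] do not hold as stated. The reference is reset by any decrease, however small, and here the successive improvements are summable. Results for safeguards that demand sufficient decrease, such as that of [13], are unaffected.

## 5. Conclusions and Future Work

We determined when the regularizer can be omitted from a spectral Hessian approximation without loss of local stability. Among semialgebraic norms, this holds for almost all data precisely in the polyhedral case. For group lasso, a safeguard can be needed arbitrarily close to the solution, and a test for simple decrease does not always supply it.

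Two questions remain open. First, Theorem 3.8 does not decide the case $1<\lambda_{\max}(G)/\lambda_{\min}(G)\le3+2\sqrt2$ for the short rule, or for the long rule in the plane. This case does not arise for norms. Second, our unstable losses are ill-conditioned. Some such restriction is necessary, because every step after the first is a contraction when $H$ has condition number below two. We do not know the smallest condition number at which instability occurs.
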